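# Fictitious Play with Universal Weights Converges in Every Finite Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who best reply to an average of past play can cycle forever, so such rules have been justified only in special classes of games. We show that a suitable choice of averaging weights removes this restriction. For any finite action sets there is one deterministic schedule of nonnegative weights under which the empirical frequencies of fictitious play converge to a Nash equilibrium, whatever the payoffs. The weights are fixed before play begins and never react to anything observed. For games of a given size, another such schedule reaches an $\epsilon$-equilibrium in time polynomial in $1/\epsilon$. The same method lets stage learners attain low regret in every large anonymous game with boundedly many types, whether or not best-reply dynamics converge. In our convergence theorem, beliefs converge outside a set of rounds of density zero. We prove that no schedule can avoid such exceptional rounds.

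## 1 Introduction

A system designer who lets agents learn would like their rule to be simple. Perhaps the simplest is to average past experience and choose a best reply. Putting all the weight on the last round gives best-reply dynamics, and weighting all rounds equally gives fictitious play. Both fail in some small games.

Kash, Friedman, and Halpern [16] showed that *stage learners*, who observe only their own noisy payoffs, track best-reply dynamics in a large anonymous game. They therefore reach equilibrium whenever those dynamics do. To cover more games, the authors suggested updating probabilistically or drawing on the whole history of stages, provided that errors can be kept from accumulating. We ask how far this can go. In which games can agents reach equilibrium just by best replying to the past, if the designer chooses in advance how the past is weighted?

The answer is that they can do so in all games, and that the designer need not know the payoffs. This is surprising because a fixed schedule cannot test anything. It cannot notice that play is near an equilibrium, stop there, or return to the best candidate found so far. Yet it must lead different games to different equilibria, including unstable ones.

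Section 3 proves three results.

- For any finite action sets, one schedule produces $\epsilon$-equilibrium beliefs in every game and from every initial profile, after a number of rounds polynomial in $1/\epsilon$ (Theorem 3.2).
- Given a fixed fictitious prior history, one schedule makes the ordinary, unweighted frequencies of play converge to a single Nash equilibrium in every game on those action sets (Theorem 3.8). No genericity assumption is needed.
- Stage learners who follow a schedule have low regret in every Lipschitz anonymous game with boundedly many types. The time required is independent of the number of agents, and a small constant fraction of them may be Byzantine (Theorem 3.9).

The main idea is to treat all games at once. If beliefs lie on a finite grid, only finitely many games behave differently, and each round can be viewed as a function from these games to action profiles. We apply a fixed point theorem to mixtures of these functions. The fixed point is a weighting of rounds that yields an approximate equilibrium in every game simultaneously.

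Section 4 gives two limitations. Varying a step size is not enough, and no schedule makes beliefs converge to equilibrium along the full sequence of rounds in every game.

## 2 Related Work

Fictitious play [6] approaches the set of equilibria in zero-sum games [24] and games with identical interests [20]. Shapley [26] showed that it need not do so in general. Even in zero-sum games it can fail to converge to a point [21]. Variants with other step sizes [17] or with samples of recent history [29] also converge in restricted classes of games. With geometric weights, cycles can persist, and the time average of play can settle away from equilibrium [2]. To our knowledge, no choice of weights was known to work in all games.

Rules that do work in general games react to a measure of their own success. Regret testing [11, 12] resamples a strategy when its regret is large. Kakade and Foster [15] and Foster and Hart [10] have agents respond to calibrated forecasts, and obtain play near equilibrium in most rounds. These are the closest earlier results. Their forecaster solves a fixed point problem built from its observed errors, whereas our beliefs are linear functions of the history with predetermined coefficients. The impossibility theorem of Hart and Mas-Colell [14] concerns stationary dynamics whose state is the current mixed profile, so it does not apply here.

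Predetermined averaging goes back to Mann [18], who proved convergence for continuous maps of an interval. Shugart and Altschuler [27] recently showed that gradient descent-ascent can be rescued by its step-size schedule alone. Their work is close to ours in spirit, but it treats convex-concave problems and uses negative steps. For large populations, Yardim, Cayci, and He [28] analyze payoff-based learning under a monotonicity assumption.

Our proofs borrow several ideas. The fixed points we use are the sampling equilibria of Osborne and Rubinstein [23]. The finite set of "all possible rounds" is Birkhoff's construction of a free algebra [3]. Applying Brouwer's theorem to measures on a finite algebra is familiar from work on idempotent measures; see Moore [22]. The polynomial bound uses the barycentric spanners of Awerbuch and Kleinberg [1]. The selection of one limit draws on probability-one homotopies [8] and on the semi-algebraic analysis of the tracing procedure [25].

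## 3 Theoretical Results

### 3.1 Schedules

Let $A$ be a finite set with $|A|\ge2$, and let $\Delta$ be the simplex of distributions on $A$. We identify elements of $A$ with vertices of $\Delta$ and use the L1 norm.

A *schedule* is a sequence $w_1,w_2,\ldots$, where $w_t$ is a probability vector on the rounds before $t$. Together with a *reply rule* $b:\Delta\to A$ and an initial play $a_0$, it determines *beliefs* $x_t$ and *plays* $a_t$ by
$$x_t=\sum_{s<t}w_t(s)\,a_s,\qquad a_t=b(x_t).$$
In a schedule *with a prior*, round 0 is replaced by $|A|$ fictitious rounds that list the elements of $A$.

For finite games, $A=A_1\times\cdots\times A_n$ with $n\ge2$ and each $|A_i|\ge2$. A game is a payoff vector $g\in\mathbb R^q$, where $q=n|A|$. Let $U_i(a_i,x)$ be player $i$'s expected payoff from $a_i$ when the others randomize independently according to the marginals of $x$. This is linear in $g$ and polynomial of degree less than $n$ in $x$.

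The rule $b_g$ has each player choose a maximizer of $U_i(\cdot,x)$, with ties broken by a fixed order. Uniform weights then give ordinary fictitious play. As is usual for fictitious play, we call $x$ an *equilibrium* (or *$\epsilon$-equilibrium*) if its marginals form a Nash (or $\epsilon$-Nash) equilibrium.

Let $\Delta_N$ be the set of points of $\Delta$ whose coordinates are multiples of $1/N$. Let $\hat x_N\in\Delta_N$ be the empirical distribution of $N$ independent draws from $x$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat x_N-x\|\le\sqrt{|A|/N}.\tag{1}$$
Define $\Phi_b(x)=\mathbb E\,b(\hat x_N)$. This is a polynomial map from $\Delta$ to itself, and it depends only on the restriction of $b$ to $\Delta_N$.

### 3.2 Solving All Games at Once

Fix $N$. An *instance* is a pair $I=(b,a_0)$ with $b:\Delta_N\to A$ and $a_0\in A$. The following lemma finds an approximate fixed point of $\Phi_b$ in many instances with one schedule. Its cost is only polynomial in the number of instances.

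**Lemma 3.1.** *Consider any $M$ instances and any $\gamma\in(0,1]$, and put $D=M|A|$. There are a schedule of length $T\le(5D/\gamma)^{|A|+4}$, with all weights multiples of $1/N$, and a probability vector $w^*$ on $\{0,\ldots,T\}$ with the following property. In each instance, $x=\sum_s w^*(s)a_s$ satisfies*
$$x=(1-\gamma)\Phi_b(x)+\gamma c\quad\text{for some }c\in\Delta.\tag{2}$$

*Proof.* We build the schedule by appending rounds. The *record* of a round is the vector in $\{0,1\}^D$ whose block $I$ is the play of that round in instance $I$. Let $P$ be the convex hull of the records so far. For $y\in P$, let $\Phi(y)$ be the vector whose block $I=(b,a_0)$ is $\Phi_b(y(I))$.

*Expansions.* Write $y\in P$ as a mixture of existing rounds, and draw $N$ rounds independently from this mixture. A new round that gives weight $1/N$ to each draw has a random record with mean $\Phi(y)$. All possible records lie in the hyperplane with coordinate sum $M$. By Carathéodory's theorem, $\Phi(y)$ is a convex combination of at most $D$ of them. To *expand at $y$* is to append these rounds, after which $\Phi(y)\in P$.

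*The basis.* We maintain linearly independent records $v_1,\ldots,v_r$ such that $P$ is contained in
$$Q=\Big\{\sum_l\beta_lv_l:\ \sum_l\beta_l=1,\ |\beta_l|\le2\text{ for all }l\Big\}.$$
Initially the basis consists of the record of round 0. While some record lies outside $Q$, we update the basis. If the record is outside the span, we add it. Otherwise its coefficients sum to 1 and some $|\beta_l|$ exceeds 2, and we substitute it for $v_l$.

A substitution more than doubles the Euclidean volume of the parallelepiped spanned by the basis. This volume is at least 1, since the Gram determinant is a positive integer, and at most $M^{r/2}$. Hence there are at most $D+\frac12D^2\log_2M\le D^3$ updates in the whole construction.

*A pass.* We work in passes, and start a new pass whenever the basis changes. Within a pass, let $\bar v$ be the average of the basis and put
$$H(y)=(1-\gamma)\Phi(y)+\gamma\bar v,\qquad \delta=\frac{\gamma}{4D}.$$
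Block $I$ of $H(y)$ is a continuous function $H_I$ of $y(I)$ alone. Say that $y$ *solves* $I$ if $H_I(y(I))=y(I)$.

Vectors in $Q-Q$ have coefficients that sum to zero and have absolute value at most 4. Therefore $\bar v+(\delta/\gamma)(Q-Q)$ lies in the convex hull of the basis. After an expansion at $y$ we thus have
$$H(y)+\delta(Q-Q)\subseteq P.\tag{3}$$

We solve the instances one at a time, starting from any point of $P$ and the empty set of instances. Suppose $y^0\in P$ solves every instance in a set $\mathcal G$, and let $I\notin\mathcal G$. Define
$$Z=\{y\in Q:y\text{ agrees with }y^0\text{ on }\mathcal G\},$$
$$K=\{y(I):y\in Z\},\qquad K_P=\{y(I):y\in Z\cap P\}.$$
These sets are nonempty, compact, and convex. As rounds are appended, $Z$ and $K$ stay fixed while $K_P$ grows.

If $H_I(K_P)\subseteq K_P$, Brouwer's theorem gives a point of $Z\cap P$ that solves $I$. It also solves $\mathcal G$, so we move to the next instance.

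Otherwise, choose $y\in Z\cap P$ with $p=H_I(y(I))\notin K_P$, and expand at $y$. Suppose the basis does not change. Every point of $H(y)+\delta(Z-Z)$ agrees with $y^0$ on $\mathcal G$, and lies in $P\subseteq Q$ by (3). From now on, therefore,
$$p+\delta(K-K)\subseteq K_P\subseteq K.$$
Any point $p'$ chosen later for this instance satisfies $p'-p\notin\delta(K-K)$. The sets $p+\delta K$ are consequently pairwise disjoint subsets of $(1+\delta)K$. Since $\dim K\le|A|-1$, comparing volumes shows that there are at most
$$(1+1/\delta)^{|A|-1}\le X:=(5D/\gamma)^{|A|-1}$$
of them.

A pass therefore makes at most $MX+1$ expansions before it either changes the basis or solves all instances. The total number of rounds is at most $(D^3+1)(MX+1)D\le2D^5X$, which is within the stated bound. Writing the final point as a mixture of records gives $w^*$. ∎

**Theorem 3.2.** *For every $A=A_1\times\cdots\times A_n$ and $\epsilon\in(0,1)$ there are a schedule and a time*
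$$T\le(|A|/\epsilon)^{O(n|A|^3)}$$
*such that, in every game on $A$ with payoffs in $[0,1]$ and from every $a_0$, the belief $x_t$ is an $\epsilon$-equilibrium for all $t>T$.*

*Proof.* Take $\gamma=\epsilon/2$ and $N=\lceil4n^2|A|/\epsilon^2\rceil$. The restriction of $b_g$ to $\Delta_N$ is determined by the signs of $h\le|A|^2(N+1)^{|A|}$ linear forms in $g$. Any $h$ linear forms on $\mathbb R^q$ have at most $(2h+1)^q$ sign patterns, counting zero as a sign. So all games together give at most $|A|(2h+1)^q$ instances. Apply Lemma 3.1 to them, and use $w^*$ in every round after $T$. This gives the stated bound on $T$.

Let $x$ be the resulting belief. We have $|U_i(a_i,x)-U_i(a_i,x')|\le\frac n2\|x-x'\|$. A best reply to $\hat x_N$ thus loses at most $n\|\hat x_N-x\|$ against $x$. By (1) and (2), each player's regret at $x$ is at most
$$\gamma+n\sqrt{|A|/N}\le\epsilon.\qquad∎$$

If we give up the rate, the schedule need not even depend on the size of the game.

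**Corollary 3.3.** *There are a schedule and a set of rounds of density one along which, in every finite game and from every $a_0$, beliefs approach the set of equilibria.*

*Proof.* For $j\ge2$, apply Lemma 3.1 to all instances on an alphabet of size $j$, with $N=j$ and $\gamma=1/j$. Let $T_j$ be the length obtained. Phase $j$ runs this schedule, treating the last round played as round 0. It then uses its $w^*$ for $j(1+T_2+\cdots+T_{j+1})$ rounds. The rounds of this second kind have density one.

Once $j\ge|A|$, embed $A$ in the alphabet and extend $b_g$ arbitrarily. Plays remain in $A$. As above, regret in the rounds of the second kind is at most $1/j+n\sqrt{|A|/j}$ times the range of the payoffs. The claim follows by compactness. ∎

### 3.3 Convergence Theorem

The phases of Corollary 3.3 may select different equilibria, in which case the frequencies of play need not converge. To make the selection consistent, we construct in each game a path of approximate equilibria with a single limit. We then show that one weighting of rounds lands on the paths of all games.

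Fix $A=A_1\times\cdots\times A_n$. Put $d=|A|-1$, and describe points of $\Delta$ by their first $d$ coordinates. We use the following standard facts about semi-algebraic sets [4].

- They are closed under first-order definitions and admit cylindrical cell decompositions.
- In a semi-algebraic family, the parameters with fibers of a given dimension form a semi-algebraic set. Over that set, the dimensions of base and fiber add.
- For nonempty $Z$, the set $\overline Z\setminus Z$ has smaller dimension than $Z$.
- A positive semi-algebraic function of $\eta>0$ is at least $\eta^C$ near zero, for some $C$.

We first smooth the reply rule. Averaging along a curve keeps the result semi-algebraic. Let
$$z(\xi)=\frac1d\big(\xi,\xi^n,\xi^{n^2},\ldots,\xi^{n^{d-1}}\big)\in\Delta,\qquad 0\le\xi\le1,$$
and for $\eta\in(0,\frac12]$ define
$$\Psi_{g,\eta}(x)=\int_0^1b_g\big((1-\eta)x+\eta z(\xi)\big)\,d\xi.$$

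**Lemma 3.4.**

*(a) $\Psi_{g,\eta}(x)$ is semi-algebraic in $(g,\eta,x)$.*

*(b) For all $\bar\eta,\delta>0$ there is $r>0$ such that the following holds for all $g$, $x$, and $\eta\in[\bar\eta,\frac12]$. For all $\xi$ outside a set of measure at most $\delta$, the rule $b_g$ is constant within distance $r$ of $(1-\eta)x+\eta z(\xi)$.*

*In particular, on $\eta\ge\bar\eta$ the map $\Psi$ is uniformly continuous in $(\eta,x)$, uniformly in $g$.*

*Proof.* (a) For each $a\in A$, the set of $(g,\eta,x,\xi)$ at which the integrand equals $a$ is semi-algebraic. Over each cell of a cylindrical decomposition, its fiber in $\xi$ is a finite union of points and intervals with semi-algebraic endpoints. The integral adds up their lengths.

(b) The rule $b_g$ is determined by the signs of at most $|A|^2$ polynomials $U_i(a_i,\cdot)-U_i(a_i',\cdot)$. Discard those that vanish identically, and scale the rest to have coefficient vectors of norm one. They then lie in the compact set $\mathcal P$ of all such polynomials of degree less than $n$. Members of $\mathcal P$ share a Lipschitz constant on $\Delta$.

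For $p\in\mathcal P$, the polynomial $z\mapsto p((1-\eta)x+\eta z)$ is nonzero and has degree less than $n$. Substituting $z(\xi)$ sends distinct monomials to distinct powers of $\xi$, so the result is again nonzero.

It follows that the measure of
$$\{\xi\in[0,1]:|p((1-\eta)x+\eta z(\xi))|\le s\}$$
tends to zero with $s$, uniformly over $\mathcal P\times[\bar\eta,\frac12]\times\Delta$. Otherwise, compactness would give a limiting polynomial in $\xi$ that is nonzero but vanishes on a set of positive measure. The common Lipschitz constant and a union bound now give (b). ∎

In a degenerate game the smoothed map might have a continuum of fixed points. A single perturbation removes this problem in all games.

**Lemma 3.5.** *There is a polynomial curve $v:[0,\frac12]\to\operatorname{int}\Delta$ for which the maps*
$$F_{g,\eta}(x)=(1-\eta)\Psi_{g,\eta}(x)+\eta v(\eta)$$
*have the following property. Every game $g$ has a finite set $E_g$ of equilibria such that, whenever $\eta_m\to0$ and $\|F_{g,\eta_m}(x_m)-x_m\|\le e^{-1/\eta_m}$, all limit points of $(x_m)$ lie in $E_g$.*

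*Proof.* The fixed points of $F_{g,\eta}$ form the fiber over $v(\eta)$ of the semi-algebraic map
$$x\mapsto\frac{x-(1-\eta)\Psi_{g,\eta}(x)}{\eta}$$
from $\Delta$ to $\mathbb R^d$. The set $B(g,\eta)$ of values with infinite fibers has dimension at most $d-1$, and is semi-algebraic jointly in $(g,\eta)$.

For an integer $m\ge2$, consider the tuples $(g,v_0,\ldots,v_q)$ with $v_l\in B(g,\frac1{m+l})$ for $l=0,\ldots,q$. They form a set of dimension at most
$$q+(q+1)(d-1)<(q+1)d.$$
Its projection to $(v_0,\ldots,v_q)$ is therefore null.

Evaluation at $q+1$ distinct points is a linear isomorphism on curves of degree at most $q$. The curves that map $[0,\frac12]$ into $\operatorname{int}\Delta$ form a nonempty open set. We can thus choose such a curve $v$ that avoids these null sets for every $m$.

For every $g$ there are now arbitrarily small $\eta$ for which $F_{g,\eta}$ has finitely many fixed points. The set of these $\eta$ is semi-algebraic, so it contains an interval $(0,\eta_g)$. Hence
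$$Z_g=\{(\eta,x):0<\eta<\eta_g,\ F_{g,\eta}(x)=x\}$$
has dimension at most one, and $E_g=\{x:(0,x)\in\overline{Z_g}\}$ is finite.

Let $x\in E_g$ and $x(a)>0$. Along fixed points that approach $(0,x)$, the map $\Psi$ eventually gives $a$ positive probability. So $a=b_g(y)$ for points $y$ arbitrarily close to $x$. By continuity, each $a_i$ is a best reply to $x$. Thus $x$ is an equilibrium.

Finally, let $O$ be a union of small open balls around the points of $E_g$. The function
$$\eta\mapsto\min_{x\in\Delta\setminus O}\|F_{g,\eta}(x)-x\|$$
is semi-algebraic. By the definition of $E_g$, it is positive for small $\eta$. It therefore exceeds $e^{-1/\eta}$ for small $\eta$, and so $x_m\in O$ eventually. ∎

Next we replace $F$ by maps that consult $b_g$ at only finitely many points. By the uniform continuity in Lemma 3.4, we can subdivide the intervals $[2^{-l-1},2^{-l}]$ to obtain $\frac12=\eta_1>\eta_2>\cdots\to0$ with
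$$\|F_{g,\eta_{j+1}}(x)-F_{g,\eta_j}(x)\|\le\tfrac12e^{-1/\eta_j}\quad\text{for all }g,x.$$
For $j\ge1$, let
$$H^j_g(x)=(1-\eta_j)\,\mathbb E\,b_g\big((1-\eta_j)\hat x_{N_j}+\eta_jz(l/N_j)\big)+\eta_j\omega_j,\tag{4}$$
where $l$ is uniform on $\{1,\ldots,N_j\}$ and independent of the sample.

By (1) and Lemma 3.4(b), we can choose $N_j\ge j$ so that the expectation in (4) is within $\frac14e^{-1/\eta_j}$ of $\Psi_{g,\eta_j}(x)$ for all $g$ and $x$. We require $\omega_j\in\operatorname{int}\Delta$ to be within $\frac14e^{-1/\eta_j}$ of $v(\eta_j)$.

Let $H_g^0$ be a constant $\omega_0\in\operatorname{int}\Delta$. Define $H_g^\lambda$ for real $\lambda\ge0$ by linear interpolation. Our choices give
$$\|H^\lambda_g(x)-F_{g,\eta_j}(x)\|\le e^{-1/\eta_j}\qquad(j\ge1,\ j\le\lambda\le j+1).\tag{5}$$
Let $Y_g=\{(\lambda,x):H_g^\lambda(x)=x\}$, and let $R_g$ be the connected component of $(0,\omega_0)$ in $Y_g$.

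**Lemma 3.6.** *The points $\omega_j$ can be chosen so that every game $g$ has an equilibrium $x_g^*$ with the following property. If $(\lambda_m,x_m)\in R_g$ and $\lambda_m\to\infty$, then $x_m\to x_g^*$.*

*Proof.* Choose the $\omega_j$ independently and uniformly from their permitted ranges. On $[j,j+1]\times\operatorname{int}\Delta$, the map $H_g^\lambda(x)-x$ is polynomial. Its derivative with respect to $(\omega_j,\omega_{j+1})$ is onto, including at both ends of the interval.

By the parametric transversality theorem [13], almost surely zero is a regular value of this map and of its restrictions to the two ends. For each $j$, only finitely many such families of maps occur as $g$ varies. One choice of the $\omega_j$ therefore works for all $j$ and $g$.

All values of $H_g^\lambda$ lie in $\operatorname{int}\Delta$. So the part of $Y_g$ over $[j,j+1]$ is a compact one-dimensional manifold whose boundary consists exactly of its points with $\lambda\in\{j,j+1\}$. Gluing these parts makes $Y_g$ a one-dimensional topological manifold with the single boundary point $(0,\omega_0)$. Hence $R_g$ is homeomorphic to a half-line.

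The part of $R_g$ over any interval $[0,J]$ is compact. A sequence therefore tends to the end of the half-line exactly when its $\lambda$-coordinates tend to infinity. The limit points of $x$ at this end form a nested intersection of nonempty compact connected sets, so they form a nonempty connected set. By (5) and Lemma 3.5, this set lies in the finite set $E_g$. It is thus a single equilibrium. ∎

A *term* is a function $s$ from games to $A$. For a finitely supported distribution $c$ on terms, write $c(g)=\sum_sc(s)s(g)\in\Delta$.

Let $S_J$ be the smallest set of terms that contains the constant terms and is closed under the operations
$$(s_1,\ldots,s_{N_j})\longmapsto\Big[g\mapsto b_g\Big(\frac{1-\eta_j}{N_j}\sum_is_i(g)+\eta_jz(l/N_j)\Big)\Big]\tag{6}$$
for $1\le j\le J$ and $1\le l\le N_j$.

Every term in $S_J$ depends on $g$ only through the values of $b_g$ on one fixed finite set. Hence $S_J$ is finite. Each application of (6) is one round of a schedule with a prior, since $z(l/N_j)$ is a fixed mixture of the fictitious rounds. So a finite schedule with a prior *builds* $S_J$: for each $s\in S_J$, some round (possibly fictitious) has play $s(g)$ in every game $g$.

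We use Browder's theorem [5] in the following form. If $K$ is a simplex and $H:[0,J]\times K\to K$ is continuous, then some connected subset of $\{(\lambda,c):H(\lambda,c)=c\}$ meets both $\lambda=0$ and $\lambda=J$.

**Lemma 3.7.** *For every integer $J\ge1$ there is a distribution $c_J$ on $S_J$ such that $(J,c_J(g))\in R_g$ for all games $g$.*

*Proof.* For a distribution $c$ on $S_J$ and $1\le j\le J$, let $\hat H^j(c)$ be the law of the following random term. With probability $\eta_j$, take a constant drawn from $\omega_j$. Otherwise apply (6), with $l$ uniform, to $N_j$ independent draws from $c$. Let $\hat H^0(c)$ be the law of a constant drawn from $\omega_0$, and interpolate linearly.

These maps are continuous. Independent draws from $c$, evaluated at $g$, are independent draws from $c(g)$. Therefore
$$\hat H^\lambda(c)(g)=H_g^\lambda(c(g))\quad\text{for every }g.$$

Take a connected set of fixed points of $\hat H$ as in Browder's theorem, and a point $(J,c_J)$ in it. For each $g$, the image of this set under $(\lambda,c)\mapsto(\lambda,c(g))$ is a connected subset of $Y_g$ that contains $(0,\omega_0)$. It therefore lies in $R_g$. ∎

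**Theorem 3.8.** *For every $A=A_1\times\cdots\times A_n$ there is a schedule with a prior such that, in every game $g$ on $A$, there is an equilibrium $x_g^*$ with*
$$\frac1T\sum_{t=1}^Ta_t\longrightarrow x_g^*\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|x_t-x_g^*\|\longrightarrow0.$$

*Proof.* Consider the random tuple $(l,s_1,\ldots,s_{N_J})$ with independent entries, where $l$ is uniform and each $s_i$ has law $c_J$. Choose a finite list of tuples whose empirical distribution is within $1/J$ of this law in L1. The *block* $W_J$ has one round for each tuple in the list, and that round applies (6) with $j=J$. It can be played once $S_J$ has been built.

We have $H_g^J(c_J(g))=c_J(g)$. By (4), the average play in $W_J$ is therefore within $2\eta_J+1/J$ of $c_J(g)$. By (1), the average of $\|x_t-c_J(g)\|$ over $W_J$ is at most
$$\sqrt{|A|/N_J}+2\eta_J+2/J.$$
Lemmas 3.6 and 3.7 give $c_J(g)\to x_g^*$. So as $J\to\infty$, the block average of $a_t$ tends to $x_g^*$, and the block average of $\|x_t-x_g^*\|$ tends to zero.

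Phase $J$ of the schedule builds $S_J$, which takes at most $|S_J|$ rounds. It then repeats $W_J$
$$J\big(|S_1|+\cdots+|S_{J+1}|+|W_{J+1}|\big)$$
times. At any moment of phase $J+1$, at most a $1/J$ fraction of the elapsed rounds lie outside completed blocks. Both limits follow. No part of the schedule depends on $g$. ∎

In particular, outside a set of rounds of density zero, the scheduled belief is asymptotically equal to the ordinary empirical distribution of play.

### 3.4 Stage Learners

We now return to large anonymous games, using a finite-population version of the model of [16]. There are $n$ agents, a set $B$ of $k\ge2$ actions, and $r$ types. Type $h$ has utility $u_h(a,\rho)\in[0,1]$, which is $L$-Lipschitz in the action distribution $\rho$, with $L\ge1$. The main model of [16] has $r=1$.

An agent observes only his own payoff. It lies in $[0,1]$ and has conditional mean $u_h(a,\rho)$, given the history and the current actions. His *regret* in a round where he plays $a$ is $\max_{a'}u_h(a',\rho)-u_h(a,\rho)$. A fixed set of *faulty* agents may act arbitrarily, without knowledge of future random choices. The other agents are *correct*.

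A *scheduled stage learner* divides time into stages of $\tau$ rounds and remembers one action $\ell_s$ for each stage $s$. Initially, $\ell_0$ is the first action of $B$. Stage $t$ has prescribed weights $w_t$ and a prescribed tolerance $\theta_t$, and proceeds as follows.

1. The agent privately draws $s$ from $w_t$ and takes $\ell_s$ as his base action.
2. In each round he explores uniformly at random with probability $\beta$, and otherwise plays his base action.
3. He sets $\ell_t$ to the first action whose average payoff in this stage is within $\theta_t$ of the highest. Untried actions are assigned the value zero.

Ordinary stage learning corresponds to always choosing $s=t-1$ and $\theta_t=0$.

**Theorem 3.9.** *For all $k,r,L$ and $\epsilon\in(0,1)$ there are $\beta>0$, $\tau$, $n_0$, and a finite sequence of weights and tolerances with the following property. Consider any such game with $n\ge n_0$ agents, at most $\beta n$ of them faulty. If the correct agents are scheduled stage learners, their expected regret, averaged over agents and rounds, is at most $\epsilon$.*

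*The number of rounds is independent of $n$. For fixed $k,r,L$ it is at most $\exp(\mathrm{poly}(1/\epsilon))$. It is $\mathrm{poly}(1/\epsilon)$ if utilities are restricted to be affine in $\rho$, as under random matching.*

*Proof.* Put $\alpha=\epsilon/7$ and $A=B^r$. For $x\in\Delta$, let $\rho(x)$ be the average of its $r$ marginals, weighted by the shares of the types among correct agents. Then $\|\rho(x)-\rho(x')\|\le\|x-x'\|$.

The *gap* of action $a$ for type $h$ at $x$ is $\max_{a'}u_h(a',\rho(x))-u_h(a,\rho(x))$. Let $b_\theta(x)\in A$ list, for each type, the first action with gap at most $\theta$.

Choose $N$ with $2L\sqrt{|A|/N}\le\alpha$. Apply Lemma 3.1 with $\gamma=\alpha$ to the restrictions to $\Delta_N$ of all rules of this form, over all games, type shares, and tolerances. Take $a_0$ to assign the first action to every type. This gives $w_1,\ldots,w_T$ and $w^*$, and we may assume $T\ge1$.

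An *epoch* consists of these $T$ stages, followed by $\lceil T/\alpha\rceil$ stages that use $w^*$. Each epoch starts afresh from $\ell_0$. Set
$$G=rk|\Delta_N|,\qquad J=\lceil G/\alpha\rceil,\qquad\sigma=\alpha/J,\qquad\beta=\frac{\sigma}{110L}.$$
We run $J$ epochs, using the tolerance $\theta=j\sigma\le\alpha$ in epoch $j$.

Call an epoch *clean* if every gap at a point of $\Delta_N$ differs from its tolerance by at least $\sigma/2$. There are at most $G$ gaps, and each spoils at most one epoch. So all but an $\alpha$ fraction of epochs are clean.

Choose $\tau$ so that, for each correct agent and stage, the following holds except with conditional probability $\alpha\beta/(2T)$: he plays each action at least $\beta\tau/(2k)$ times, and the average payoff noise for each action has absolute value at most $\sigma/10$. The noise accumulated on an action is a martingale with increments bounded by one. By the Chernoff and Azuma inequalities, a $\tau$ polynomial in $k$, $1/\beta$, and $\log T$ suffices.

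Fix a clean epoch. Let $x_t$ and $a_t$ be the beliefs and plays of the schedule under $b_\theta$. Say that stage $t\le T$ *succeeds* if all but a $\beta$ fraction of correct agents set $\ell_t$ to their type's entry of $a_t$. Condition on a history in which all earlier stages succeeded.

An agent who draws $s$ has as his *intended action* his type's entry of $a_s$. Intended actions are independent, and their empirical distribution has mean $\rho(x_t)$. For large enough $n_0$, Hoeffding's inequality gives all of the following except with probability $\alpha/(2T)$.

- The distribution of intended actions is within $\beta$ of $\rho(x_t)$.
- At most a $2\beta$ fraction of correct agents have a base action other than the intended one.
- In each round, at most a $2\beta$ fraction of correct agents explore.

Including the faulty agents, we then have $\|\rho-\rho(x_t)\|\le11\beta$ in every round of the stage. This moves each utility by at most $\sigma/10$.

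By Markov's inequality, except with probability $\alpha/(2T)$, all but a $\beta$ fraction of correct agents also meet the condition defining $\tau$. They estimate every utility at $\rho(x_t)$ within $\sigma/5$, and hence every gap within $2\sigma/5<\sigma/2$. Since $x_t\in\Delta_N$ and the epoch is clean, they choose exactly their entry of $b_\theta(x_t)$. Thus the stage succeeds. By a union bound, all $T$ stages succeed with probability at least $1-\alpha$.

Condition on this event, and consider a round that uses $w^*$. Put $x=\sum_sw^*(s)a_s$. By (1) and (2), the expected regret of an intended action against $\rho(x)$ is at most
$$\gamma+\theta+2L\sqrt{|A|/N}\le3\alpha.$$
On average, a correct agent departs from his intended action with probability at most $2\beta$. For large enough $n_0$ we also have $\mathbb E\|\rho-\rho(x)\|\le7\beta$. The expected average regret in this round is therefore at most $3\alpha+2\beta+14L\beta\le4\alpha$.

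The first $T$ stages, the unclean epochs, and the failure event each add at most $\alpha$. The total is at most $7\alpha=\epsilon$.

It remains to count instances. In general there are at most $|A|^{|\Delta_N|}$. For affine utilities, each $u_h(a,\rho(x))$ is a linear function of $x$. The restriction of $b_\theta$ is then determined by the signs of at most $rk^2|\Delta_N|$ linear forms in $rk|A|+1$ parameters, namely the coefficients of these functions and $\theta$. As in Theorem 3.2, the number of instances is polynomial in $N$. Lemma 3.1 gives both time bounds. ∎

The sequence can be repeated indefinitely. Errors do not accumulate because each successful stage restores almost all agents to exactly the action prescribed by the noiseless dynamics.

## 4 Impossibility Results

Our schedules revisit old rounds, and they occasionally move beliefs far from equilibrium. This section shows that simpler schedules cannot achieve the same results.

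The first limitation follows from a classical observation about fictitious play; see [2, 19].

**Proposition 4.1.** *There is a two-player game, with an initial profile, in which $x_1=a_0$ and $x_{t+1}=(1-\alpha_t)x_t+\alpha_ta_t$ give beliefs that stay bounded away from equilibrium, for every sequence $\alpha_t\in[0,1]$.*

*Proof.* Take rock-paper-scissors with payoff $1$ for a win, $-2$ for a loss, and $0$ for a tie. Give both players the same initial action and tie-breaking order, so that play is symmetric.

Let $V(x)$ be the payoff of a best reply to $x$. Then $V(x_1)=1$. Since an action earns zero against itself, $V(x_{t+1})\ge(1-\alpha_t)V(x_t)\ge0$. However, no symmetric equilibrium is pure, and a non-pure strategy earns a negative payoff against itself. So $V<0$ at every symmetric equilibrium. The claim follows by compactness. ∎

The second limitation applies to all schedules. We construct games whose unique equilibrium moves in one direction with a parameter, while play near that equilibrium can only move in the other. The monotonicity argument is related to Echenique's correspondence principle [9].

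**Theorem 4.2.** *There is a family of eight-player games with two actions per player, indexed by $\theta\in(-1,1)$, each with a unique Nash equilibrium, such that the following holds. Under any schedule, with or without a prior, the marginals of $x_t$ converge to the equilibrium for at most countably many $\theta$.*

*Proof.* Players 1–4 have actions $\pm1$. Players 5–8, the *guards*, have actions $0$ and $1$. Write $m_i$ for player $i$'s mean action, and put $\mu=m_5-m_6$ and $\nu=m_7-m_8$. Player $i$'s expected payoff is $m_ih_i$, where
$$h_1=m_2-2\nu,\qquad h_2=m_1-\theta,\qquad h_3=m_4+2\mu,\qquad h_4=m_3,$$
$$h_5=m_2-\tfrac12,\qquad h_6=-m_2-\tfrac12,\qquad h_7=m_4-\tfrac12,\qquad h_8=-m_4-\tfrac12.$$

Consider an equilibrium. We have $\mu m_2\ge0$, with $\mu=0$ if $|m_2|<\frac12$ and $\mu=\operatorname{sign}m_2$ if $|m_2|>\frac12$. The same holds for $\nu$ and $m_4$. Also, $h_1\ne0$ implies $m_1=m_2=\operatorname{sign}h_1$, and $h_3\ne0$ implies $m_3=m_4=\operatorname{sign}h_3$.

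Suppose $|m_2|>\frac12$, and let $s$ be its sign. Then $h_3$ has sign $s$, so $m_4=\nu=s$. Hence $h_1$ has sign $-s$, which gives $m_2=-s$, a contradiction. If $|m_4|>\frac12$, then $h_1\neq0$ and $|m_2|=1$, which we have just excluded.

Thus $|m_2|,|m_4|\le\frac12$, and so $h_1=h_3=0$. That is, $m_2=2\nu$ and $m_4=-2\mu$. It follows that $\mu m_2+\nu m_4=0$, and both summands are nonnegative. This forces $\mu=\nu=0$, and then $m_2=m_4=0$. The guards all play $0$. Players 2 and 4 are mixing, so $m_1=\theta$ and $m_3=0$. This is the unique equilibrium.

Now suppose that beliefs converge to it for uncountably many $\theta$. For each such $\theta$, the guards play $0$ after some round $T$. There are only countably many choices of $T$ and of the history up to $T$, so two parameters $\theta<\theta'$ share both. The guards' plays in these two games agree in every round.

We claim that players 1 and 2 always play weakly lower actions under $\theta'$ than under $\theta$. This holds up to round $T$. If it holds before round $t$, then, because the weights are nonnegative, $h_1$ and $h_2$ evaluated at $x_t$ are weakly lower under $\theta'$. With a fixed tie-breaking order, player $i$'s reply is nondecreasing in $h_i$. The claim follows by induction.

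The belief about $m_1$ is therefore always weakly lower under $\theta'$. Taking limits gives $\theta'\le\theta$, a contradiction. ∎

So the second limit in Theorem 3.8 cannot be strengthened to $x_t\to x_g^*$.

## 5 Discussion

### Length of the Schedules

Our schedules are far too long for practical use. Theorem 3.8 gives no rate, and the exponent in Theorem 3.2 grows with the size of the game. Some superpolynomial dependence is to be expected. For two-player games with $k$ actions, schedules with $\mathrm{poly}(k/\epsilon)$ rounds and weights of polynomial bit length would give polynomial-size circuits for a PPAD-complete problem [7]. We do not know whether quasi-polynomial length in $k$ is possible for fixed $\epsilon$.

### Model Assumptions

Agents must share a schedule and know the current round. They need no shared randomness and no knowledge of other agents' payoffs. The prior in Theorem 3.8 supplies the perturbations that select one limit. Theorem 3.2 and Corollary 3.3 do not use it, and we do not know whether Theorem 3.8 needs it.

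### Infinitely Many Types

Lemma 3.1 applies to any rule with finitely many values. With a continuum of types, the aggregate best reply can take a continuum of values, and our argument breaks down. This leads to a question about Mann's iteration [18], which we leave open. Is there one averaging schedule that spends most of its time near the fixed points of every continuous map of a simplex?

## 6 Conclusion

Best replying to an average of past play suffices to learn Nash equilibrium in every finite game, even when the averaging weights are fixed before the payoffs are known. The frequencies of play can be made to converge to a single equilibrium, at the unavoidable price of rare rounds in which beliefs stray from it. In large anonymous games, a schedule of recall and tolerance removes the need to assume that best-reply dynamics converge. It preserves the main advantages of stage learning: agents use only their own payoffs, noise and faulty agents are tolerated, and the time required does not grow with the population.
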